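# How Much Pooling Can Lose in Parallel Sequential Change Detection with Unequally Informative Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Chen and Li proved that a myopic rule, which ranks data streams by their posterior probabilities of change, is optimal at all times for a class of risks and utilities when the streams are identically distributed. We show that this does not extend to unequally informative streams, even up to a constant factor. We control the local false non-discovery rate at level $\alpha$ and measure utility by total run length. The prior is geometric with rate $\rho$. The streams form finitely many known groups with regular likelihood ratios, and one group has the strictly largest Kullback–Leibler number $I_1$. The number of streams tends to infinity first, and then $d=\alpha/\{(1-\alpha)\rho\}\to\infty$ with $\rho\le e^{-I_1d}$. In this regime the efficiency of the myopic rule always tends to zero. The decay can be polynomial or exponential in $d$, depending on the ordering of the groups' overshoot constants. The large-scale efficiency is never below $\alpha$, and examples bring it down to $\alpha^{1-\varepsilon}$. Under a support condition satisfied by Gaussian mean shifts, every rule that ranks posterior probabilities has vanishing efficiency. In contrast, the myopic rule run separately within each group has efficiency tending to one.

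## 1 Introduction

In parallel sequential change detection, each of many data streams has its own change point, and a stream is switched off for good once it is declared to have changed. Examples include channels in spectrum sensing [2] and items in educational testing [3]. A natural goal is to use unchanged streams for as long as possible while keeping the proportion of changed streams in the active set small. See [10] for a survey and [5] for a non-Bayesian treatment of multiple detections.

Chen and Li [4] proposed to sort the active streams by posterior probability of change, and to retain as many as a bound on the local false non-discovery rate (LFNR) allows. Lu, Chen and Li [12] extended this myopic rule to general risks, utilities and priors. The rule is locally optimal even when the streams differ. When all streams share their pre- and post-change densities (Assumption 5 of [12]), it is optimal at every time and maximizes the expected total run length (Theorem 3 and Corollary 4 there).

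Applications often violate this assumption. Both the item model of [3] and the case study of [12] have stream-specific signal strengths. The closest negative result we know is Example 3 of [4], in which four streams with different priors admit no uniformly optimal procedure. The authors of [4] also state their belief that identical distributions are necessary for their rule to be uniformly optimal. This leaves open whether the rule stays close to optimal. Fixed-sample theory suggests that it should: for grouped hypotheses, ranking group-specific posterior probabilities in one list is optimal and improves on separate analyses [1]; see also [6].

We show that the sequential problem behaves in the opposite way. Our results use the model of Section 2.1 and the two-stage limit of Section 2.3. Efficiency means expected total run length divided by its optimum under LFNR control, and $d$ is the detection delay that the tolerance level permits.

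- **The benchmark.** The optimal run length per stream has order $e^{I_1d}$. Running the myopic rule separately in each group has efficiency tending to one (Theorem 1).
- **The loss from pooling.** The pooled myopic rule has vanishing efficiency, however small the fixed gap in information and however small the fixed share of weaker streams. If the most informative group has the strictly smallest overshoot constant, the efficiency is $d^{-\gamma+o(1)}$ with an explicit $\gamma$. If another group has a smaller constant, the efficiency is exponentially small, and we find the exponent for two groups (Theorem 2).
- **The worst case.** As the number of streams grows, the pooled rule always has efficiency at least $\alpha$. No bound of order $\alpha^{1-\varepsilon}$ holds over all models (Corollary 1).
- **Other cut-offs.** Under a support condition that covers Gaussian mean shifts, every procedure that ranks posterior probabilities has vanishing efficiency, even if its cut-offs are optimized for the whole horizon (Theorem 3).

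For one stream with a constant threshold, the roles of the Kullback–Leibler number and the overshoot constant are classical [13, 14, 15]. Here the threshold is set by a population whose composition it changes. Our main technical step is to prove that such a threshold is asymptotically constant on short time scales.

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to spectrum sensing, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Model Assumptions

There are $K$ streams in $m\ge2$ known groups. Group $j$ has $f_jK$ streams, where the $f_j$ are fixed positive rationals with sum one. The change points $\tau_k$ are independent, with
$$\mathbb P(\tau_k=s)=\rho\beta^s\quad(s\ge0),\qquad \beta=1-\rho .$$
Given the change points, the observations $X_{k,t}$ are independent. In group $j$ they have density $p_j$ for $t\le\tau_k$ and $q_j$ for $t>\tau_k$.

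Under $\mathrm P_j$, let $L_1,L_2,\dots$ be independent copies of $L=q_j(X)/p_j(X)$ with $X\sim p_j$. Define $\tilde{\mathrm P}_j$ in the same way with $X\sim q_j$. The Kullback–Leibler number is $I_j=\tilde{\mathrm E}_j\log L$.

**Assumption 1.** For each $j$, the laws $p_j$ and $q_j$ are mutually absolutely continuous, $L$ has no atoms, and $\mathrm E_jL^{1+\eta}<\infty$ for some $\eta\in(0,1)$.

**Assumption 2.** $I_1>I_2\ge\dots\ge I_m$.

Put $G_n=\sum_{i\le n}\log L_i$ and $G_*=\inf_{n\ge1}G_n$. The *overshoot constant* of group $j$ is
$$\nu_j=I_j^{-1}\,\tilde{\mathrm E}_j(1-e^{-G_*})^+>0. \tag{1}$$
It is the limiting mean of $e^{-\text{overshoot}}$ when $G_n$ crosses a high level [16, Chapter 2]. We use only formula (1).

### 2.2 Parallel Sequential Change Detection Procedures

A procedure chooses active sets $S_1=\{1,\dots,K\}\supset S_2\supset\cdots$. The set $S_{t+1}$ depends on the information $\mathcal F_t$ collected up to time $t$. With $W_{k,t}=\mathbb P(\tau_k<t\mid\mathcal F_t)$, the risk is
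$$\mathrm{LFNR}_t=\frac{\sum_{k\in S_{t+1}}W_{k,t}}{|S_{t+1}|\vee1}.$$
Let $\mathcal D_\alpha$ be the class of procedures with $\mathrm{LFNR}_t\le\alpha$ a.s. for all $t$. We compare the following members of this class.

- The *pooled myopic rule* $\delta_{\rm S}$ sorts $S_t$ by increasing $W_{k,t}$ and retains the longest initial segment whose average is at most $\alpha$. This is Algorithm 4 of [12], with LFNR as risk and incremental average run length (IARL) as utility.
- The *groupwise rule* $\delta_{\rm G}$ applies the same step within each group. It belongs to $\mathcal D_\alpha$ because its LFNR is an average of the groups' LFNRs.
- A *ranking rule* is any $\delta\in\mathcal D_\alpha$ for which $W_{k,t}\le W_{l,t}$ whenever $k\in S_{t+1}$ and $l\in S_t\setminus S_{t+1}$. The number retained may depend on the model, the group labels and the whole history.

### 2.3 Performance Measure and Efficiency

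Let $N_k=\sup\{t:k\in S_t\}$. The run length per stream and its optimum are
$$V_K(\delta)=K^{-1}\,\mathbb E\sum_{k=1}^K(\tau_k\wedge N_k),\qquad V_K^*=\sup_{\delta\in\mathcal D_\alpha}V_K(\delta).$$
We write $\operatorname{eff}(\delta)$ for a limit point of $V_K(\delta)/V_K^*$ as $K\to\infty$ with $\alpha$ and $\rho$ fixed. Our statements hold for every limit point.

The total run length is the sum of the expected IARLs over time. A procedure that attains a fraction $\kappa$ of the optimal expected IARL at every time therefore has efficiency at least $\kappa$. Thus vanishing efficiency also rules out uniform optimality up to a constant factor.

Active streams change at rate $\rho$, so the risk constraint lets a changed stream stay active for roughly
$$d=\frac{\alpha}{(1-\alpha)\rho}$$
steps. After letting $K\to\infty$, we fix the densities and the shares $f_j$, put $\Gamma=e^{I_1d}$, and consider the regime
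$$d\to\infty,\qquad 0<\rho\le1/\Gamma. \tag{2}$$
The second condition says that the run length attainable with delay $d$ does not exceed the order of the mean time to change. False alarms are then a real constraint. All estimates are uniform over $\rho$ in this range.

## 3 Theoretical Properties of the Procedures

### 3.1 Asymptotic Optimality of the Groupwise Rule

**Theorem 1.** Under Assumptions 1 and 2, there are constants $c,C>0$ such that, in regime (2) and for all large $d$,
$$c\,\Gamma\le\liminf_{K\to\infty}V_K^*\le\limsup_{K\to\infty}V_K^*\le C\,\Gamma .$$
Moreover, $\operatorname{eff}(\delta_{\rm G})\to1$.

To first order, nothing is gained by letting one group's unused risk allowance pay for another group.

### 3.2 Efficiency of the Pooled Myopic Rule

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\Delta=\min_{j\ge2}\nu_j-\nu_1$. In regime (2), $\operatorname{eff}(\delta_{\rm S})\to0$. More precisely:

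1. If $\Delta>0$, then $\operatorname{eff}(\delta_{\rm S})=d^{-\nu_1/\Delta+o(1)}$.
2. If $\Delta=0$, then $\operatorname{eff}(\delta_{\rm S})=O(d^{-\gamma})$ for every $\gamma>0$.
3. If $\Delta<0$, then $\operatorname{eff}(\delta_{\rm S})=O(e^{-cd})$ for some $c>0$. If also $m=2$, then
$$\operatorname{eff}(\delta_{\rm S})=\exp\{-(I_1-J_0+o(1))d\},\qquad J_0=(f_1/I_1+f_2/I_2)^{-1}.$$

The mechanism is as follows. Pooling imposes one threshold $A$ on the Shiryaev statistics of all streams. Group $j$ then has delay about $(\log A)/I_j$. The constraint forces $\log A\approx dJ$, where $J$ is the harmonic mean of the active streams' Kullback–Leibler numbers. The threshold reaches order $\Gamma$ only when the weaker groups make up a share $O(1/d)$ of the active set.

Meanwhile, group $j$ suffers false alarms at rate $\nu_j/A$. Which group outlasts the others is therefore decided by the overshoot constants. If $\Delta>0$, the weaker groups do disappear, but only a fraction of about $d^{-\nu_1/\Delta}$ of group 1 is left by then. If $\Delta<0$, group 1 disappears faster than a weaker group.

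**Corollary 1.**

1. Under Assumption 1, $\operatorname{eff}(\delta_{\rm S})\ge\alpha$ for all $\alpha,\rho\in(0,1)$.
2. Fix $\varepsilon>0$, a rational share $f_2\in(0,1)$, and any pair $(p_1,q_1)$ satisfying Assumption 1. There is a pair $(p_2,q_2)$ such that the two-group model satisfies Assumptions 1 and 2 and, for $\rho=1/\Gamma$ and all large $d$,
$$\operatorname{eff}(\delta_{\rm S})\le\alpha^{1-\varepsilon}.$$

The first bound counts only the initial period in which the prior alone keeps the risk below $\alpha$. In the second part $\alpha\to0$, so the exponent in this crude guarantee cannot be improved. This remains true when the second group is an arbitrarily small fixed share of the streams.

### 3.3 A Bound for All Ranking Rules

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and that some group $j_0\ge2$ has $\mathrm P_{j_0}(L\le x)>0$ for every $x>0$. Then, in regime (2),
$$\limsup_{K\to\infty}\ \sup_{\delta\text{ a ranking rule}}\frac{V_K(\delta)}{V_K^*}\longrightarrow0 .$$

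The hypotheses hold for changes from $\mathcal N(0,1)$ to $\mathcal N(\mu_j,1)$ with $\mu_1>\mu_2\ge\dots\ge\mu_m>0$. Algorithm 3 of [12] retains an initial segment of the posterior ranking, whatever utility it is given. Hence, in these models, no choice of utility makes it efficient under LFNR control.

## 4 A Case Study: Spectrum Sensing

In the observation model of [12, Section 6], a channel changes from $\mathcal{CN}(0,\sigma^2)$ to $\mathcal{CN}(0,\sigma^2+\lambda)$. We use it with finitely many signal powers $\lambda_1>\lambda_2\ge\dots\ge\lambda_m>0$. We keep the prior, risk and utility of Section 2, whereas the experiments in [12] concern false discoveries and delay.

Let $s_j=\lambda_j/\sigma^2$. Under $\tilde{\mathrm P}_j$ we have $\log L=s_jE-\log(1+s_j)$ with $E$ standard exponential. So $I_j=s_j-\log(1+s_j)$, and Assumptions 1 and 2 hold.

The variable $G_*$ equals $s_jE$ minus an independent positive variable. Given $G_*>0$, it is therefore exponential with mean $s_j$. Since $\tilde{\mathrm E}_jG_*^+=I_j$ (see the proof of Lemma 6), formula (1) gives $\nu_j=1/(1+s_j)$. In regime (2), Theorems 1 and 2 yield
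$$\operatorname{eff}(\delta_{\rm S})=d^{-(1+s_2)/(s_1-s_2)+o(1)},\qquad\operatorname{eff}(\delta_{\rm G})\to1 .$$
For $\sigma^2=2$ and the extreme powers $\lambda_1=2$ and $\lambda_2=1$ of [12], the pooled efficiency is $d^{-3+o(1)}$. Closer powers give a larger exponent, although the $o(1)$ is not uniform in their gap.

This model also shows that Theorem 3 needs a support condition. Here $L\ge1/(1+s_j)$ in group $j$. At time 1, a ranking rule can retain just the streams with $L<1/(1+s_2)$, which form a fixed positive share of group 1. Continuing with the constant boundary $A''$ and the safeguard of Appendix C gives run length of order $\Gamma$.

## 5 Conclusions

The assumption of identical densities in [12] cannot be removed at the price of a constant factor. In the regime studied here, pooling loses almost all of the attainable run length, and running the same algorithm within each group recovers it.

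The results are asymptotic, with $K\to\infty$ taken first, and they do not quantify the loss at moderate $K$ and $d$. Other open questions are the rate for the best ranking rule and the case of a continuum of signal strengths.

# Appendix

Appendix A replaces large systems by deterministic boundaries for one stream per group. Appendix B collects estimates that hold for arbitrary boundaries. Appendices C–E prove the main results.

Positive constants $c,C$ depend only on the densities and the shares $f_j$, and may change from line to line. From Appendix B on, $d$ is large and $\rho\le1/\Gamma$, except in the proof of Corollary 1(1).

## A Reduction to Deterministic Boundaries

Define the Shiryaev statistic by $R_0=0$ and $R_t=(1+R_{t-1})L_t/\beta$. For $s\le t$, let
$$\Pi_{s,t}=\beta^{s-t}L_{s+1}\cdots L_t,\qquad R_{s,t}=\sum_{u=s}^{t-1}\Pi_{u,t}.$$
Then $R_t=R_s\Pi_{s,t}+R_{s,t}$, and $R_{s,t}$ is a copy of $R_{t-s}$ independent of $L_1,\dots,L_s$.

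Regard all observations as generated, whether or not they are collected, and let $R_{k,t}$ be the statistic of stream $k$. For active streams, Bayes' formula gives $W_{k,t}=\rho R_{k,t}/(1+\rho R_{k,t})$. We use this formula to extend $W_{k,t}$ to all streams. Let $\mathbb P^{(k)}$ be the law in which $\tau_k$ is replaced by $\infty$. For any event $B$ determined by the data up to time $t$,
$$\mathbb P(\tau_k>t,B)=\beta^{t+1}\mathbb P^{(k)}(B),\qquad \mathbb E(W_{k,t}-\alpha;B)=(1-\alpha)\rho\beta^t\,\mathbb E^{(k)}(R_{k,t}-d;B). \tag{3}$$

A *boundary* is a deterministic sequence $A_t\in[0,\infty]$. It defines
$$N=\inf\{t\ge1:R_t>A_t\},\qquad n_{j,t}=\mathrm P_j(N>t),\qquad M_{j,t}=\mathrm E_j(R_t;N>t).$$
A *profile* assigns a boundary to each group. Put $\bar n_t=\sum_jf_jn_{j,t}$ and $\bar M_t=\sum_jf_jM_{j,t}$. The profile is *feasible* if $\bar M_t\le d\bar n_t$ for all $t$. Its *value* is $\sum_{t\ge0}\beta^{t+1}\bar n_t$.

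The *myopic boundary* is common to all groups and is defined recursively by
$$g_t(x)=\sum_jf_j\mathrm E_j(R_t-d;\,N\ge t,\,R_t\le x),\qquad A_t=\sup\{x\in[0,\infty]:g_t(x)\le0\}.$$
The function $g_t$ is continuous, nonincreasing on $[0,d]$ and nondecreasing on $[d,\infty]$. So this boundary is feasible, $A_t\ge d$, and $\bar M_t=d\bar n_t$ whenever $A_t<\infty$. Call its value $v_{\rm S}$.

**Lemma 1.** Fix $\alpha,\rho\in(0,1)$.

(a) For every $K$ and $\delta\in\mathcal D_\alpha$, $V_K(\delta)$ is the value of a feasible profile.

(b) The upper limit, as $K\to\infty$, of the supremum of $V_K$ over ranking rules is at most the supremum of the values of feasible common boundaries.

(c) $V_K(\delta_{\rm S})\to v_{\rm S}$. This also holds for a single group.

Part (c) adapts the large-$K$ argument of [4, Theorem 2].

*Proof.* (a) Choose $k$ uniformly from group $j$ and run $\delta$ under $\mathbb P^{(k)}$. This gives a stopping time $N'=N_k$ in a filtration for which each new likelihood ratio of stream $k$ is independent of the past. By (3), these stopping times satisfy the feasibility inequalities and have value $V_K(\delta)$.

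Since $R_t$ has no atoms, some boundary has a stopping time $N$ with the same survival probabilities as $N'$. We claim that
$$\mathrm P(R_t>x,N>t)\le\mathrm P(R_t>x,N'>t)\quad\text{for all }x,t.$$
This follows by induction. The update of $R_t$ is increasing, so it preserves the order. Both laws then lose the same mass, and $N$ removes it from the top. Thus replacing $N'$ by $N$ does not increase any $M_{j,t}$.

(b) We have
$$V_K(\delta)=\sum_{t\ge0}K^{-1}\mathbb E\sum_{k\in S_{t+1}}\beta(1-W_{k,t}).$$
The terms with $t>T$ total at most $\beta^{T+2}/\rho$, so it suffices to treat a fixed horizon $T$. Ties have probability zero. Hence a ranking rule has $S_{t+1}=\{k:R_{k,u}\le\hat A_u,\ u\le t\}$ for a random boundary $\hat A$.

Consider the sums of $W_{k,t}-\alpha$ and of $\beta(1-W_{k,t})$ over such sets, divided by $K$. By the uniform law of large numbers over orthants and (3), they converge to $(1-\alpha)\rho\beta^t(\bar M_t-d\bar n_t)$ and $\beta^{t+1}\bar n_t$, uniformly over boundaries in $[0,\infty]^T$. So $\hat A$ is feasible up to an error that tends to zero. The limits are continuous on this compact set, and a boundary can be extended by $A_t=0$ for $t>T$. This proves (b).

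(c) We show by induction that $S_{t+1}$ differs from $\{k:R_{k,u}\le A_u,\ u\le t\}$ in $o_P(K)$ streams. If $g_t(x)<0$, then with probability tending to one all active streams with $R_{k,t}\le x$ are retained. If $g_t(x)>0$, then with probability tending to one no stream with $R_{k,t}>x$ is retained. The zero set of $g_t$ consists of at most two intervals, which carry no mass of $R_t$ on $\{N\ge t\}$. This completes the induction, and truncation as in (b) gives the claim. ∎

## B Estimates for the Shiryaev Statistic

We omit the group index when one group is considered. Put $w=\lceil d^2\rceil$ and fix $r\in(\max_j\mathrm E_j\sqrt L,1)$. Then $\mathrm E\sqrt{L/\beta}\le r$ for large $d$.

**Fact 1** (Kesten [11]; Goldie [8, Theorem 4.1], with exponent one). Let $L_i$ be independent copies of $L>0$, where $\mathrm EL=1$, $\mathrm E(L\log^+L)<\infty$ and $\log L$ is nonarithmetic. Then $Y=\sum_{i\ge1}L_1\cdots L_i$ is finite, and $x\mathrm P(Y>x)\to1/\mathrm E(L\log L)$ as $x\to\infty$.

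**Fact 2** (Harris's inequality; see [7]). An increasing function and a decreasing function of independent real random variables have nonpositive covariance, whenever it is defined.

**Lemma 2.** For every group and every $t$, the following hold.

(i) $\mathrm P(R_t>x)\le C/(x\wedge\Gamma^2)$ for $x>0$.

(ii) $\mathrm P(R_t>x)\ge c/x$ for $1\le x\le c\,r^{-2t}$.

(iii) $x\mathrm P(R_t>x)\to1/I$ if $d,x\to\infty$ with $x\le\Gamma^2$ and $t\ge w$.

(iv) For $1\le x\le\Gamma^2$, $\mathrm E(R_t\wedge x)\le I^{-1}\log x+C$. If also $t\ge w$, then $\mathrm E(R_t\wedge x)\ge I^{-1}\log x-C$.

(v) For $u\le t$ and $0<x,y\le\Gamma^2$,
$$\mathrm P(R_u>y,R_t>x)\le\frac{Cr^{t-u}}{\sqrt{xy}}+\frac{C}{y(x\vee1)}.$$

*Proof.* Let $Y_t=\sum_{i\le t}L_1\cdots L_i$ and $Y'=\sum_{i>w}\beta^{-i}L_1\cdots L_i$. Reversing time gives a copy of $R_t$ with
$$Y_t\le R_t\le\beta^{-w}Y+Y'.$$
Subadditivity of the square root gives $\mathrm E\sqrt{Y-Y_t}\le Cr^t$ and $\mathrm E\sqrt{Y'}\le Cr^w$. Also $\beta^{-w}=1+O(w/\Gamma)$ and $r^w\Gamma^2\to0$. Fact 1 and Markov's inequality now give (i)–(iii). For instance, (ii) follows from $\mathrm P(Y_t>x)\ge\mathrm P(Y>2x)-Cr^t/\sqrt x$.

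Since $(a+b)\wedge x\le a\wedge x+\sqrt{bx}$, part (iv) reduces to
$$\mathrm E(Y\wedge x)=I^{-1}\log x+O(1),\qquad x\ge1. \tag{4}$$
Let $\varphi(z)=z\log(1+x/z)\in[0,x]$ and $\psi(z)=\varphi(z)-\mathrm E\varphi(zL)$. The variable $Y$ has the law of $(1+Y)L$ with $L$ independent, so
$$\mathrm E\psi(1+Y)=\mathrm E\{\varphi(1+Y)-\varphi(Y)\}=\log x+O(1).$$
The last step uses $-1-\log z\le\varphi'(z)-\log x\le\log(1+1/z)$ and $\mathrm E\log(1+Y)<\infty$. On the other hand,
$$\psi(z)=Iz-z\,\mathrm E\Big(L\log\frac{x+zL}{x+z}\Big).$$
The logarithm lies between $-z/x$ and $C(zL/x)^\eta$. Using this for $z\le x$, and $|\psi|\le x$ for $z>x$, we obtain
$$|\psi(z)-I(z\wedge x)|\le C(z\wedge x)^{1+\eta}x^{-\eta}.$$
At $z=1+Y$ the right side has bounded mean, by Fact 1. This proves (4).

For (v), the event $R_t>x$ requires $R_u\Pi_{u,t}>x/2$ or $R_{u,t}>x/2$. The second case gives the second term, by independence and (i). The first case contributes at most $r^{t-u}\sqrt{2/x}\;\mathrm E(\sqrt{R_u};R_u>y)$, and
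$$\mathrm E(\sqrt{R_u};R_u>y)\le\mathrm E(\sqrt{4Y};4Y>y)+\mathrm E\sqrt{2Y'}\le C/\sqrt y .\qquad∎$$

For a boundary, the event $\{N>s\}$ is decreasing in the $L_i$. By Fact 2, conditioning on it cannot increase the mean of a nonnegative increasing function of the $L_i$. In particular,
$$h_t:=\mathrm P(N=t\mid N\ge t)\le\mathrm P(R_t>A_t)\le\frac{C}{A_t\wedge\Gamma^2},\qquad M_t\le n_t\,\mathrm E(R_t\wedge A_t). \tag{5}$$

**Lemma 3.** Every feasible profile satisfies
$$\sum_{t\ge T}\beta^t\bar n_t\le C\Gamma\beta^T\bar n_T\quad(T\ge0),\qquad\sum_{t\ge0}\beta^tn_{j,t}\le C\Gamma/d\quad(j\ge2).$$

*Proof.* Let $N\ge1$ be any stopping time in a filtration for which $L_t$ is independent of the past. Put $\ell=\sum_{t\ge0}\beta^tn_t$, $D=\sum_{t\ge0}\beta^tM_t$ and $I'=I-\log\beta$. We first prove a discounted form of the classical bound on integral delay (compare [14, 15]):
$$I'D\ge\ell(\log\ell-C). \tag{6}$$
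By monotone convergence we may take $N$ bounded. If $\varphi(0)=0$, telescoping gives
$$\mathrm E\beta^N\varphi(R_N)=\sum_{t\ge0}\beta^t\,\mathrm E\{\beta\varphi(R_{t+1})-\varphi(R_t);N>t\}.$$
The choice $\varphi(x)=x$ gives $\mathrm E\beta^NR_N=\ell$. For $\varphi(x)=\sqrt x$, the conditional increment given $R_t=x$ is at most $r-(1-r)\sqrt x$. Hence $\sum_t\beta^t\mathrm E(\sqrt{R_t};N>t)\le C\ell$. For $\varphi(x)=x\log x$, the conditional increment is
$$(1+x)\{I'+\log(1+x)\}-x\log x\le I'(1+x)+1+\sqrt x.$$
With Jensen's inequality this gives $\ell\log\ell\le\mathrm E\varphi(\beta^NR_N)\le\mathrm E\beta^N\varphi(R_N)\le I'D+C\ell$, which is (6).

Now apply (6) in each group with $n_{j,T}>0$ to $N-T$, conditionally on $N>T$, using the restarted statistic $R_{T,t}\le R_t$. Let $\ell_j=\sum_{t\ge T}\beta^{t-T}n_{j,t}/n_{j,T}$. Feasibility gives
$$\sum_jf_jn_{j,T}\,\ell_j\{(\log\ell_j-C)/I_j'-d\}\le0 .$$
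Put $\theta_j=1+(I_1/I_j-1)d$, so that $I_j'(d+\theta_j)=I_1d+O(1)$. The inequality $x(\log x-b)\ge-e^{b-1}$ shows that
$$\ell_j\{(\log\ell_j-C)/I'_j-d\}\ge\theta_j\ell_j-C\Gamma.$$
Therefore $\sum_jf_jn_{j,T}\theta_j\ell_j\le C\Gamma\bar n_T$. Since $\theta_j\ge1$ for all $j$ and $\theta_j\ge cd$ for $j\ge2$, both claims follow. ∎

Fix $\varepsilon\in(0,1)$ and a feasible profile, and let $T_\varepsilon$ be the first $t$ with $\beta^t\bar n_t<\varepsilon$. Lemma 3 gives
$$T_\varepsilon\le C\Gamma/\varepsilon,\qquad\sum_{t\ge T_\varepsilon}\beta^t\bar n_t\le C\varepsilon\Gamma. \tag{7}$$

## C Proof of Theorem 1

Lemmas 1(a) and 3 give $V_K^*\le C\Gamma$.

Let $v_1$ be the value of the myopic boundary for group 1 alone. Whenever this boundary has $A_t\le\Gamma^2$, (5) and Lemma 2(iv) give $d=M_t/n_t\le I_1^{-1}\log A_t+C$. So $A_t\ge c\Gamma$ and $h_t\le C/\Gamma$ for all $t$. Since $\rho\le1/\Gamma$, it follows that $v_1\ge c\Gamma$.

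By Lemma 1(c), $\lim_KV_K(\delta_{\rm G})\ge f_1v_1$. It remains to show that every feasible profile has value $v\le f_1v_1+o(\Gamma)$, uniformly over profiles. Fix a feasible profile and $\varepsilon\in(0,1)$, and write $T=T_\varepsilon$.

*Step 1: the weaker groups rarely have unused allowance.* For $j\ge2$, take $x=Ce^{I_jd}$ so large that $\mathrm E_j(R_w\wedge x)\ge d$. For $t\ge w$,
$$M_{j,t}\ge\mathrm E_j(R_{t-w,t}\wedge x;N>t-w)-x(n_{j,t-w}-n_{j,t})\ge dn_{j,t}-x(n_{j,t-w}-n_{j,t}).$$
Hence $\sum_t(dn_{j,t}-M_{j,t})^+\le wd+wx$. By feasibility, the set
$$\mathcal B=\{t:M_{1,t}-dn_{1,t}>1/d\}$$
has at most $Cdwe^{I_2d}$ elements.

*Step 2: group 1 can do without this allowance.* Choose $y=c\Gamma$ such that $\mathrm E_1(R_t\wedge y)\le d-1$ for all $t$. Obtain $A'$ from the boundary of group 1 by replacing $A_t$ with $A_t\wedge y$ for $t\in\mathcal B$. A union bound gives
$$0\le n_{1,t}-n'_t\le C|\mathcal B|/\Gamma\le d^{-2}.$$
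Thus $M'_t-dn'_t\le2/d$ for $t\notin\mathcal B$, and (5) gives $M'_t-dn'_t\le0$ for $t\in\mathcal B$.

For the constant boundary $A''\equiv y$, (5) and (7) give $M''_t-dn''_t\le-n''_t\le-e^{-C/\varepsilon}$ for $t\le T$. So, for all large $d$,
$$(1-\varepsilon)(M'_t-dn'_t)+\varepsilon(M''_t-dn''_t)<0\qquad(t\le T).$$

*Step 3: comparison within group 1.* Apply $A'$ to a share $1-\varepsilon$ of group 1, up to rounding, and $A''$ to the rest. Deactivate all streams at time $T$. As a safeguard, do so earlier if the LFNR would otherwise exceed $\alpha$. This procedure controls the LFNR. By (3) and the law of large numbers, the safeguard is used with probability tending to zero as $K\to\infty$.

For identical streams, the myopic rule maximizes the expected total run length over $\mathcal D_\alpha$ [12, Corollary 4]. Therefore
$$v_1\ge(1-\varepsilon)\sum_{t<T}\beta^{t+1}(n_{1,t}-d^{-2}).$$
With Lemma 3 and (7), this gives
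$$f_1v_1\ge v-C\Gamma\{\varepsilon+1/d+1/(\varepsilon d^2)\}.$$
Let $d\to\infty$ and then $\varepsilon\to0$. ∎

## D Proof of Results in Section 3.2

In this appendix $A_t$ is the myopic boundary. We first locate it up to a constant factor. We then identify its local limits and prove that they are constant, which determines the false alarm rate of each group.

Since $A_t\ge d$, (5) shows that all $n_{j,t}$ are positive. Define
$$f_{j,t}=\frac{f_jn_{j,t}}{\bar n_t},\qquad J_t=\Big(\sum_j\frac{f_{j,t}}{I_j}\Big)^{-1},\qquad a_t=e^{dJ_t},\qquad\Phi_{j,t}=\mathrm E_j(R_t;R_t>A_t\mid N\ge t).$$

### D.1 The size of the myopic boundary

**Lemma 4.** We have $A_t\ge ca_t$ for all $t\ge1$, and $A_t\le Ca_t$ for $t\ge2w$. Uniformly in $t\ge w$,
$$\sum_jf_{j,t-1}\Phi_{j,t}=1+o(1). \tag{8}$$

*Proof.* If $A_t\le\Gamma^2$, then (5) and Lemma 2(iv) give $d=\bar M_t/\bar n_t\le J_t^{-1}\log A_t+C$. Otherwise $A_t>a_t$ trivially. This proves the lower bound, and so $h_{j,t}\le Ce^{-I_md}$. Consequently,
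$$n_{j,u}/n_{j,t}=1+o(1),\qquad a_u/a_t=1+o(1),\qquad\text{uniformly for }|u-t|\le3w. \tag{9}$$

Next, $g_t(\infty)=(\bar M_{t-1}+\bar n_{t-1})/\beta-d\bar n_{t-1}$. Since $\mathrm ER_t\ge t$, some $t\le d+1$ has $A_t<\infty$. At that time $\bar M_t=d\bar n_t$, which forces $g_{t+1}(\infty)>0$. The constraint is therefore an equality from then on. So the left side of (8) equals $(d+1)/\beta-d\bar n_t/\bar n_{t-1}=1+o(1)$.

For the upper bound, fix $B\ge1$ and an integer $i_0\ge1$ with $\sqrt B\,r^{i_0}\le1$. Suppose that $t\ge w$ and $A_u\ge x:=Ba_t$ for all $u\in(t-i_0,t]$. Let $s=t-w$. Put $y_u=x$ for these $u$ and $y_u=ca_t$ for the other $u\in(s,t]$, so that $y_u\le A_u$. By Fact 2,
$$\frac{M_{j,t}}{n_{j,t}}\ge\mathrm E_j(R_t\wedge x;N>t\mid N>s)\ge\mathrm E_j(R_{s,t}\wedge x)-\sum_{u=s+1}^t\mathrm E_j(R_t\wedge x;R_u>y_u).$$
Integrating Lemma 2(v) bounds the sum by
$$C\sum_{u=s+1}^t\Big\{r^{t-u}\sqrt{x/y_u}+\frac{1+\log x}{y_u}\Big\}\le C+o(1),$$
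where $C$ does not depend on $B$. Apply Lemma 2(iv) and average with the weights $f_{j,t}$. This gives $d\ge d+I_1^{-1}\log B-C$, which is false for a large fixed $B$. For that $B$, every window $(t-i_0,t]$ with $t\ge w$ contains a time $u$ with $A_u<Ba_t$.

Finally, if $A_{t-1}\le\Gamma^2$, then Fact 2 and Lemma 2(i) give
$$\mathrm E_j(R_t^{1+\eta}\mid N\ge t)\le C\,\mathrm E_j(1+R_{t-1}\wedge A_{t-1})^{1+\eta}\le CA_{t-1}^\eta. \tag{10}$$
So $\Phi_{j,t}\le C(A_{t-1}/A_t)^\eta$, and (8) yields $A_t\le CA_{t-1}$ for $t\ge w$. Iterating this at most $i_0$ times proves the upper bound. ∎

### D.2 Local limits

For a bounded sequence $b=(b_i)_{i\in\mathbb Z}$, let
$$Z_i=\inf_{n\ge1}(b_{i-n}+G_n).$$
The next lemma adapts to moving boundaries the cluster argument of [9] for extremes of random difference equations.

**Lemma 5.** Take a sequence of parameters in regime (2) and times $t\ge3w$ such that $\log(A_{t+i}/a_t)\to b_i$ for every $i\in\mathbb Z$. Then $b$ is bounded and, for all $i$ and $j$,
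$$A_{t+i}h_{j,t+i}\to I_j^{-1}\tilde{\mathrm E}_j(1-e^{b_i-Z_i})^+,\qquad\Phi_{j,t+i}\to I_j^{-1}\tilde{\mathrm E}_j(Z_i-b_i)^+ .$$

*Proof.* Boundedness follows from Lemma 4 and (9). We treat $i=0$, since the argument is the same for any fixed $i$. Write $a=a_t$. We first show that, for each $y>0$,
$$a\,\mathrm P(R_t>ya\mid N\ge t)\to I^{-1}\tilde{\mathrm E}(y^{-1}-e^{-Z_0})^+. \tag{11}$$

Let $s=t-2w$ and $\mathrm P'=\mathrm P(\cdot\mid N>s)$. By (9), $\mathrm P'(N\ge t)\to1$. For fixed $n$, let
$$E_n=\{R_t>ya,\ R_{t-l}\le A_{t-l}\text{ for }1\le l\le n\}.$$
By Fact 2 and Lemma 2(v),
$$0\le\mathrm P'(E_n)-\mathrm P'(R_t>ya,N\ge t)\le\sum_{s<u<t-n}\mathrm P(R_u>ca,R_t>ya)\le\frac{C_yr^n+o(1)}a. \tag{12}$$
The probability $\mathrm P'(R_{t-n}>za)$ lies between $\mathrm P(R_{s,t-n}>za)$ and $\mathrm P(R_{t-n}>za)$. Lemma 2(iii) thus gives $a\mathrm P'(R_{t-n}>za)\to1/(Iz)$, locally uniformly in $z>0$.

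Condition on $L_{t-n+1},\dots,L_t$, and put $\Lambda_l=L_tL_{t-1}\cdots L_{t-l+1}$. The event $E_n$ then says that $R_{t-n}/a$ lies in an interval, possibly empty. Its endpoints tend to $y/\Lambda_n$ and $\min_{1\le l\le n}e^{b_{-l}}\Lambda_l/\Lambda_n$. So $a$ times the conditional probability of $E_n$ tends to
$$\frac{\Lambda_n}{I}\Big(y^{-1}-\exp\{-\min_{1\le l\le n}(b_{-l}+\log\Lambda_l)\}\Big)^+ .$$
By Lemma 2(i), $a$ times this conditional probability is at most
$$C(1+\Pi_{t-n,t}/y)+2R_{t-n,t}/y.$$
Since $\beta\ge1/2$, this is bounded by a fixed integrable function of the $n$ likelihood ratios. We may therefore take expectations, and the factor $\Lambda_n$ changes $\mathrm P$ into $\tilde{\mathrm P}$. Letting $n\to\infty$ and using (12) proves (11).

Both sides of (11) are monotone in $y$ and the limit is continuous. So we may take $y=A_t/a\to e^{b_0}$, which gives the first claim. For the second, write
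$$\Phi_t=A_th_t+\int_{A_t/a}^\infty a\,\mathrm P(R_t>ya\mid N\ge t)\,dy .$$
By (10), the integrand is at most $Cy^{-1-\eta}$. Integrating (11) completes the proof. ∎

### D.3 Local limits are constant

**Lemma 6.** Let $(\omega_j)$ be a probability vector and $b$ a bounded sequence such that
$$\sum_j\frac{\omega_j}{I_j}\tilde{\mathrm E}_j(Z_i-b_i)^+=1\qquad\text{for all }i\in\mathbb Z. \tag{13}$$
Then $b$ is constant.

*Proof.* Under $\tilde{\mathrm P}_j$, $e^{-G_n}$ is a martingale, so $\tilde{\mathrm P}_j(G_*<-x)\le e^{-x}$. Since $G_*\le G_1$, the variables $G_*$ and $Z_i$ are integrable. Splitting off the first step of the walk gives the Lindley-type identity
$$\tilde{\mathrm E}_jZ_{i+1}=I_j+\tilde{\mathrm E}_jZ_i-\tilde{\mathrm E}_j(Z_i-b_i)^+. \tag{14}$$
Applied to the zero sequence, it gives $\tilde{\mathrm E}_jG_*^+=I_j>0$. By independence of the increments, the event $F=\{G_*=G_1>0\}$ therefore has positive probability. For the given $b$, (13) and (14) show that
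$$\Psi=\sum_j\frac{\omega_j}{I_j}\tilde{\mathrm E}_jZ_i$$
does not depend on $i$.

Subtract a constant so that $\sup_ib_i=0$. Then $Z_i\le G_*$. Choose shifts of $b$ that converge pointwise to a sequence $b'\le0$ with $b'_0=0$. Because $G_n\to\infty$, dominated convergence shows that $b'$ satisfies (13) and has the same value of $\Psi$.

Fix $j$ with $\omega_j>0$, and suppose that $b'_i=0$. We have $Z'_i\le G_*$, and both variables give the value one in (13). Hence $Z'_i=G_*$ a.s. on $F$ under $\tilde{\mathrm P}_j$. But $Z'_i\le b'_{i-1}+G_1$, so $b'_{i-1}=0$. By induction $b'_i=0$ for all $i\le0$. Thus $Z_0'=G_*$ and
$$\Psi=\sum_j\frac{\omega_j}{I_j}\tilde{\mathrm E}_jG_*.$$
For the original sequence, this forces $Z_i=G_*$ a.s. under $\tilde{\mathrm P}_j$, for every $i$. Restricting to $F$ again gives $b_{i-1}=0$. ∎

By Lemma 4, every sequence of parameters and times $t\ge3w$ has a subsequence to which Lemma 5 applies and along which $f_{j,t}\to\omega_j$. By (8) and (9), its limit satisfies (13), so it is constant. Lemma 5 and (1) now give
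$$\max_j\ \sup_{t\ge3w}|A_th_{j,t}-\nu_j|\to0. \tag{15}$$

### D.4 Proof of Theorem 2

By Theorem 1 and Lemma 1(c), $\operatorname{eff}(\delta_{\rm S})$ is within constant factors of $v_{\rm S}/\Gamma$.

Let $H_t=\sum_{u\le t}1/A_u$. Its increments are at most $Ce^{-I_md}$, so $H_{3w}=o(1)$. Fix a small $\varepsilon>0$. By (9) and (15), for large $d$ and all $t$,
$$\tfrac12e^{-(\nu_j+\varepsilon)H_t}\le n_{j,t}\le2e^{-(\nu_j-\varepsilon)H_t}.$$
The share $u_t=1-f_{1,t}$ of the weaker groups therefore satisfies
$$ce^{-(\Delta+2\varepsilon)H_t}\le\frac{u_t}{1-u_t}\le Ce^{-(\Delta-2\varepsilon)H_t},\qquad cu_t\le I_1-J_t\le Cu_t. \tag{16}$$
Since $1=A_t(H_t-H_{t-1})$ for $t\ge3w$, Lemma 4 gives
$$v_{\rm S}\le3w+C\sum_{t\ge3w}\exp\{dJ_t-(\min_j\nu_j-\varepsilon)H_t\}\,(H_t-H_{t-1}). \tag{17}$$

*Upper bound for $\Delta\ge0$.* By (16), $u_t\ge ce^{-(\Delta+2\varepsilon)H_t}$. The increments of $H_t$ are at most one, so (17) gives
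$$v_{\rm S}\le3w+C\Gamma\int_0^\infty\exp\{-(\nu_1-\varepsilon)H-cde^{-(\Delta+2\varepsilon)H}\}\,\mathrm dH\le C_\varepsilon\Gamma d^{-(\nu_1-\varepsilon)/(\Delta+2\varepsilon)}.$$
The last step uses the substitution $z=de^{-(\Delta+2\varepsilon)H}$. Letting $\varepsilon\to0$ proves part 2 and the upper bound in part 1.

*Lower bound for $\Delta>0$.* Let $H^\circ=(\log d)/(\Delta-2\varepsilon)$. Whenever $H_t\ge H^\circ$, (16) gives $u_t\le C/d$, and hence $A_t\ge c\Gamma$. With $T=\lfloor\Gamma\rfloor$ we obtain $H_T\le H^\circ+C$. Therefore
$$v_{\rm S}\ge T\beta^{T+1}f_1n_{1,T}\ge c\,\Gamma d^{-(\nu_1+\varepsilon)/(\Delta-2\varepsilon)},$$
which completes part 1.

*The case $\Delta<0$.* Now (16) gives $u_t\ge c$, so $J_t\le I_1-c$. Then (17) yields $v_{\rm S}\le C\Gamma e^{-cd}$.

If $m=2$, then (15) gives $h_{2,t}<h_{1,t}$ for $t\ge3w$. So $J_t\le J_0+o(1)$, and (17) yields $v_{\rm S}\le e^{(J_0+o(1))d}$.

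Conversely, as long as $H_t\le\varepsilon$, we have $n_{j,t}\ge1-C\varepsilon$ and $J_t\ge J_0-C_1\varepsilon$ for a constant $C_1$. The increments of $H_t$ are then at most $Ce^{-(J_0-C_1\varepsilon)d}$. For large $d$, $H_t$ therefore stays below $\varepsilon$ up to time $T=\lfloor e^{(J_0-C_1\varepsilon-\varepsilon)d}\rfloor\le\Gamma$. Hence $v_{\rm S}\ge cT$, and letting $\varepsilon\to0$ completes part 3. ∎

### D.5 Proof of Corollary 1

We have $\mathrm ER_t=(\beta^{-t}-1)/\rho$, which is at most $d$ exactly when $\beta^t\ge1-\alpha$. At all such times $A_t=\infty$ and $\bar n_t=1$. Summing over them gives $v_{\rm S}\ge\alpha\beta/\rho$. Since $V_K^*\le\mathbb E\tau_1=\beta/\rho$, part 1 follows from Lemma 1(c).

For part 2, take an intermittent signal:
$$p_2=\mathcal N(0,1),\qquad q_2=(1-\theta)\mathcal N(0,1)+\theta\mathcal N(\mu,1),\qquad\mu^2=4\log(1/\theta).$$
Then $L=1-\theta+\theta e^{\mu X-\mu^2/2}$ satisfies Assumption 1. Convexity gives $I_2\le2\theta\log(1/\theta)$. Bounding $L$ below by the corresponding summand under each mixture component gives
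$$I_2\ge(1-\theta)\log(1-\theta)+\theta(\log\theta+\mu^2/2)\ge\theta\{\log(1/\theta)-1\}.$$
Since $G_*\le G_1$, formula (1) gives $\nu_2I_2\le\int(q_2-p_2)^+\le\theta$. So both $I_2$ and $\nu_2$ tend to zero with $\theta$.

Fix $\theta$ so small that $I_2<I_1$, $\nu_2<\nu_1$ and $J_0\le I_2/f_2<\varepsilon I_1$. For $\rho=1/\Gamma$ we have $\alpha=\rho d/(1+\rho d)=e^{-(I_1+o(1))d}$. Theorem 2(3) then gives $\operatorname{eff}(\delta_{\rm S})=\alpha^{1-J_0/I_1+o(1)}\le\alpha^{1-\varepsilon}$ for large $d$. ∎

## E Proof of Theorem 3

A common boundary cannot remove group $j_0$ without also removing most of group 1.

**Lemma 7.** Under the hypotheses of Theorem 3, for each $\varepsilon\in(0,1)$ there is $\kappa\in(0,\varepsilon)$ with the following property. For all large $d$, all common boundaries and all $t\le\Gamma^2$, the inequality $n_{1,t}\ge\varepsilon$ implies $n_{j_0,t}\ge\kappa$.

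*Proof.* Put $B_u=(A_u\vee1)\wedge\Gamma^2$. In an interval $(s,s']\subset(0,t]$, call $u$ *good* if $B_u<\Gamma^2$ and $B_u\le cr^{-2(u-s)}$, with $c$ as in Lemma 2(ii). The other times contribute at most a constant $C_0$ to $\sum_u1/B_u$.

Suppose the interval has $\sum_u1/B_u\ge C_0+1$. Then $\mu=\sum_{u\text{ good}}1/B_u\ge1$. Let $X$ count the good times with $R_{s,u}>B_u$. Lemma 2(ii), Lemma 2(v) and the inequality $2/\sqrt{xy}\le1/x+1/y$ give
$$\mathrm E_1X\ge c\mu,\qquad\mathrm E_1X^2\le C(\mu+\mu^2).$$
By the Cauchy–Schwarz inequality, $\mathrm P_1(X>0)\ge c$. The event $X>0$ implies $N\le s'$, and it depends only on the likelihood ratios in the interval.

Divide $(0,t]$ into consecutive intervals whose sums lie in $[C_0+1,C_0+2)$, together with a remainder of smaller sum. By independence and $n_{1,t}\ge\varepsilon$,
$$\sum_{u\le t}1/B_u\le C\{1+\log(1/\varepsilon)\}. \tag{18}$$

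Since $R_u\ge L_u$, we also have $\mathrm P_1(L\le A_u)\ge\varepsilon$. So $A_u\ge z$ for all $u\le t$, where $z=z(\varepsilon)>0$. By (5),
$$n_{j_0,t}\ge\prod_{u\le t}\mathrm P_{j_0}(R_u\le A_u).$$
By Lemma 2(i), each factor is at least $1-C/B_u$. The same lemma gives $\mathrm P_{j_0}(R_{u-1}\le C)\ge1/2$. Hence each factor is also at least
$$\tfrac12\,\mathrm P_{j_0}\{L\le z/(2+2C)\}>0,$$
by the support condition. Together these bounds show that each factor is at least $\exp(-C_\varepsilon/B_u)$. Now (18) completes the proof. ∎

*Proof of Theorem 3.* Take a feasible common boundary and $\varepsilon\in(0,1)$. By (7), $T_\varepsilon\le\Gamma^2$ for large $d$. For $t<T_\varepsilon$ we have $\bar n_t\ge\varepsilon$, so some group has $n_{j,t}\ge\varepsilon$. By Lemma 7, it follows that $\sum_{j\ge2}n_{j,t}\ge\kappa$.

Lemma 3 now gives $\sum_{t<T_\varepsilon}\beta^t\le C\Gamma/(\kappa d)$. With (7), the value of the boundary is at most
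$$C\Gamma\{\varepsilon+1/(\kappa d)\}.$$
Let $d\to\infty$ and then $\varepsilon\to0$, and apply Lemma 1(b) and Theorem 1. ∎
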